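\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}

\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\SEL}{\mathrm{SEL}}

\title{Multivariable quantum eigenvalue transformation for commuting non-normal matrices with cost linear in the number of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

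\begin{document}
\maketitle

\begin{abstract}
We consider quantum algorithms that apply a holomorphic function $f$, bounded by $B$ on a product of planar domains, to $n$ commuting block-encoded matrices. The query bound for the contour integral algorithm of Jiang and An is exponential in $n$, and it scales as $\kappa^{n+1}$ when the matrices have a common eigenbasis of condition number $\kappa$. We remove the exponential. We block-encode $f(\bA)$ with normalization $\cO(\kappa B)$ using $\cO(n\kappa\tau\log(1/\epsilon))$ queries, where $\tau$ depends only on the contours and, for convex contours, is of the order of the inverse relative distance to the spectra. The state proportional to $f(\bA)\ket\psi$ can then be prepared with $\widetilde\cO(n\kappa^2\tau B/\|f(\bA)\ket\psi\|)$ queries. We prove that, for indexed access to the matrices, this entire product is optimal in the worst case up to the logarithm. The algorithm takes the pseudoinverse of one rectangular linear system and needs no knowledge of the eigenbasis. It extends to non-diagonalizable tuples, and it is gate-efficient for circular contours.
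\end{abstract}

\tableofcontents

\section{Introduction}

Many tasks in scientific computing ask for a function of a matrix applied to a vector. For one Hermitian matrix, the quantum singular value transformation (QSVT)~\cite{GSLW} performs this task with a normalization comparable to the maximum of the function. For one non-normal matrix, eigenvalues and singular values differ, and one turns to linear systems, dilations or integral formulas.

Functions of several commuting matrices raise a further difficulty. A constant factor lost in each variable becomes an exponential factor in the total cost. Jiang and An~\cite{JA} gave an algorithm for arbitrary holomorphic functions of commuting matrices by discretizing the iterated Cauchy integral. Their bound contains one resolvent factor for each variable, and they name this exponential dependence as a limitation of the method. For commuting Hermitian matrices, polynomials can now be implemented with no such loss~\cite{WangHerm}. To our knowledge, no comparable result was known for non-normal matrices, even when the common eigenbasis has condition number $2$.

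This paper gives such a result. The condition number of the eigenbasis enters once for the whole tuple, and the number of variables enters linearly. A lower bound shows that the resulting complexity is optimal up to a logarithmic factor.

\subsection{Problem statement}

Let $\bA=(A_1,\dots,A_n)$ be pairwise commuting $m\times m$ matrices. We are given an $(\alpha_j,a,0)$-block-encoding $U_{A_j}$ of each $A_j$, and a unitary $U_\psi$ that prepares a state $\ket\psi$. A \emph{matrix query} is one use, possibly controlled, of
\[
\SEL=\sum_{j=1}^n\ket j\bra j\otimes U_{A_j}
\]
or of its inverse. It costs one controlled call to each $U_{A_j}$. Thus our upper bounds on matrix queries also bound the number of calls to each $U_{A_j}$, which is the quantity counted in~\cite{JA}.

For each $j$, let $\Gamma_j$ be a finite union of rectifiable Jordan curves with pairwise disjoint closed interiors. Let $\Omega_j$ be the union of the interiors, $l_j$ the length of $\Gamma_j$, and $R_j=\max_{z\in\Gamma_j}|z|$. Let $f$ be holomorphic on $\Omega_1\times\dots\times\Omega_n$ with $|f|\le B$. If the spectrum of each $A_j$ lies in $\Omega_j$, then
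\begin{equation}\label{eq:cauchy}
f(\bA)=\frac1{(2\pi\mathrm i)^n}\oint\cdots\oint f(\boldsymbol z)\prod_{j=1}^n(z_jI-A_j)^{-1}\,\mathrm d\boldsymbol z,
\end{equation}
where $z_j$ runs over any contour in $\Omega_j$ that surrounds that spectrum. The task is the one posed in~\cite[Definition 2]{JA}.

\begin{definition}[Matrix function problem]\label{def:problem}
Given $0<\epsilon\le1/2$, produce with probability at least $1/2$ a state within distance $\epsilon$ of $f(\bA)\ket\psi/\|f(\bA)\ket\psi\|$.
\end{definition}

Two parameters govern our bounds. Fix nonempty compact sets $\Lambda_j\subset\Omega_j$, which describe where the eigenvalues may lie. The first parameter is any number
\begin{equation}\label{eq:tau}
\tau\ \ge\ \max_j\ \max_{\lambda\in\Lambda_j}\ (\alpha_j+R_j)\int_{\Gamma_j}\frac{|\mathrm dz|}{|z-\lambda|^2}.
\end{equation}
Put $\delta_j=\operatorname{dist}(\Lambda_j,\Gamma_j)$. The integral is always at most $l_j/\delta_j^2$. A convex curve has length at most $2\pi r$ inside a disk of radius $r$, so for convex $\Gamma_j$ the integral is at most $\int_0^{\delta_j^{-2}}2\pi t^{-1/2}\,\mathrm dt=4\pi/\delta_j$. The second parameter is a joint condition number.

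\begin{definition}[$\kappa$-conditioned tuple]\label{def:kappa}
A commuting tuple $\bA$ is $\kappa$-conditioned if there are an invertible matrix $S$ with $\|S\|\|S^{-1}\|\le\kappa$ and normal matrices $D_j$ with spectrum in $\Lambda_j$ such that
\[
\|S^{-1}A_jS-D_j\|\le\frac{\alpha_j+R_j}{200\,n\tau},\qquad j=1,\dots,n.
\]
\end{definition}

The main example is $A_j=SD_jS^{-1}$ with diagonal $D_j$. However, every commuting tuple with spectra in the sets $\Lambda_j$ is $\kappa$-conditioned for some finite $\kappa$. To see this, triangularize the tuple and conjugate by $\operatorname{diag}(1,t,t^2,\dots)$ with small $t$. The algorithm is given $\kappa$, but not $S$ or the $D_j$.

\subsection{Main results}

\subsubsection{Upper bound}

Suppose that $\|(zI-A_j)^{-1}\|\le\gamma_j$ on $\Gamma_j$. Jiang and An~\cite[Theorem 12]{JA} solve the problem of Definition~\ref{def:problem} with
\begin{equation}\label{eq:JA}
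\widetilde\cO\left(\frac{B\,\Pi}{\|f(\bA)\ket\psi\|}\,\gamma_j(\alpha_j+R_j)\right),
\qquad
\Pi=\prod_{r=1}^n\frac{2\gamma_rl_r(1+R_r/\alpha_r)}{3\pi},
\end{equation}
calls to $U_{A_j}$ and $\cO(B\Pi/\|f(\bA)\ket\psi\|)$ calls to $U_\psi$. Since $\gamma_rl_r\ge2\pi$, one always has $\Pi\ge(4/3)^n$. For a diagonalizable tuple they take $\gamma_r=\kappa/\delta_r$, and then $\Pi\ge(4\kappa/3)^n$.

\begin{result}[Informal version of Theorems~\ref{thm:main} and~\ref{thm:gates}]\label{res:upper}
For $\kappa$-conditioned tuples, $f(\bA)$ can be block-encoded with normalization $\cO(\kappa B)$ using $\cO(n\kappa\tau\log(1/\epsilon))$ matrix queries. The problem of Definition~\ref{def:problem} can be solved with
\[
\widetilde\cO\left(\frac{n\kappa^2\tau B}{\|f(\bA)\ket\psi\|}\right)\text{ matrix queries and }\
\cO\left(\frac{\kappa B}{\|f(\bA)\ket\psi\|}\right)\text{ calls to }U_\psi .
\]
All implied constants are absolute. For circular contours the circuit uses $a+\widetilde\cO(n)$ ancilla qubits. For each matrix query it uses $\widetilde\cO(n+a)$ gates and $\cO(1)$ coherent evaluations of $f$.
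\end{result}

For diagonalizable tuples and convex contours of a common size, this replaces $\Pi$ by $n\kappa$ in~\eqref{eq:JA}, and by $\kappa$ in the number of calls to $U_\psi$. For circles it also lowers the ancilla count, which is about quadratic in $n$ in~\cite{JA}.

\subsubsection{Lower bounds}

\begin{result}[Informal version of Theorem~\ref{thm:lower} and Proposition~\ref{prop:resolvent}]
For $n\ge3$ there are diagonalizable instances on which the problem of Definition~\ref{def:problem} requires $\Omega(n\kappa^2\tau B/\|f(\bA)\ket\psi\|)$ matrix queries. A block-encoding must have normalization $\Omega(\kappa B)$, and normalization $\cO(\kappa B)$ requires $\Omega(n\kappa\tau)$ matrix queries. If only the separate bounds $\gamma_j$ are promised, exponential dependence on $n$ is unavoidable.
\end{result}

The first statement concerns the product of the parameters, which is stronger than optimality in each parameter separately. The last statement explains why some joint hypothesis, such as Definition~\ref{def:kappa}, is needed.

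\subsubsection{Application to matrix polynomials}

For a polynomial of a diagonalizable tuple, \cite[Section 5.1]{JA} obtains $\widetilde\cO(K^n\kappa^{n+1}B/\|f(\bA)\ket\psi\|)$ queries with a constant $K$. On the same contours we obtain $\widetilde\cO(n\kappa^2B/\|f(\bA)\ket\psi\|)$. For total degree $d$, we can also replace $B$ by the maximum of $|f|$ on a polydisk that just contains the spectra, with $\tau$ linear in $d$.

\subsection{Related works}

The closest work is~\cite{JA}. For commuting Hermitian matrices, an earlier algorithm is due to Borns-Weil, Saffat and Stier~\cite{BSS}. Wang, Zhuang, Dou, Chen and Guo~\cite{WangHerm} implement a degree-$d$ polynomial of commuting Hermitian contractions exactly, at twice its maximum on the cube. They use $\cO(nd)$ calls to $\SEL$ and prove this optimal. Jing, Wang, Yu and Zhang~\cite{JWYZ} treat commuting unitaries. These three papers concern normal matrices, that is, $\kappa=1$. Low~\cite{Low} and Shen et al.~\cite{Shen} allow non-normal and noncommuting inputs. The framework of~\cite{Low} starts from a Schur--Agler type realization of the target, and the normalization in~\cite{Shen} is a supremum over noncommuting matrix tuples. Here the only information on the size of $f$ is its scalar maximum.

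For one non-normal matrix, Low and Su~\cite{LSqep} perform eigenvalue transformations by solving a linear system, and Dalzell and Su~\cite{DS} block-encode oblique spectral projectors with nearly optimal normalization. Wang et al.~\cite{WangNT} reach a normalization comparable to the maximum on a convex set containing the numerical range. They do so by coupling all the resolvents of a contour integral in one invertible system.

Several of our tools are borrowed. Writing a sequence of steps as one linear system follows Berry~\cite{Berry}. Rescaling its input and output to improve the normalization is the block preconditioning of~\cite{LSprec}, also used in~\cite{WangNT}. Eigenvector bundles of multiplication operators, and their tensor products, are standard objects in Cowen--Douglas theory~\cite{CD,KT}. They motivate the one-variable block in Section~\ref{sec:system}, although we use no theorem from that theory. The lower bounds use the hybrid argument of~\cite{BBBV}. The new ingredients are the rectangular system with its analysis, and the hard instances.

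\subsection{Discussions}

The idea of the algorithm is as follows. Multiplication by $f$ has norm at most $B$ on polynomials with the $L^2$ norm of $\Gamma_1\times\dots\times\Gamma_n$. So we would like to lift $\ket\psi$ to such a space, multiply, and evaluate at $\bA$. In one variable, let $k(\lambda)$ be the norm of evaluation at an eigenvalue $\lambda$. The shortest polynomial with value $1$ at $\lambda$ has norm $1/k(\lambda)$. This factor depends on $\lambda$, so its product over $n$ variables varies exponentially across the joint spectrum. We cancel it by tensoring the polynomial with the evaluation functional itself, whose norm is $k(\lambda)$.

The resulting isometric lift is not holomorphic in $\lambda$, and we cannot simply substitute a non-normal matrix into it. It is, however, the shortest solution of an underdetermined system whose coefficients are affine in $\lambda$. We substitute $A_j$ into that system. Commutativity implies that all solutions give the same output. A change of basis conjugates the whole system at once, and so costs a single factor $\kappa$.

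The results have limits. Our bound does not dominate~\eqref{eq:JA} on every input: the latter can be smaller when $\kappa$ is very large but the resolvents are small. The lower bound holds for particular contours and does not match the factor $\log(1/\epsilon)$. We do not prove that the factor $n$ is needed on a polydisk. If one counts the total number of calls to separate oracles $U_{A_j}$, a factor $n$ remains between our bounds. For non-circular contours we bound only queries.

\subsection{Organization}

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:system} constructs the linear system and the algorithm, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:poly} treats polynomials. Appendix~\ref{app:reduction} contains a routine approximation argument.

\section{Preliminaries}\label{sec:prelim}

\subsection{Block-encodings}

A unitary $U$ is a $(\nu,a,\varepsilon)$-block-encoding of $M$ if $\|M-\nu(\bra{0^a}\otimes I)U(\ket{0^a}\otimes I)\|\le\varepsilon$. We call $\nu$ the normalization and $\varepsilon$ the error. Rectangular matrices are padded with zeros. Sums and products of block-encoded matrices can be block-encoded with one use of each encoding. Normalizations add for sums and multiply for products~\cite[Lemmas 52 and 53]{GSLW}. Every contraction $M$ has the block-encoding
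\[
U(M)=\begin{pmatrix}M&(I-MM^\dagger)^{1/2}\\(I-M^\dagger M)^{1/2}&-M^\dagger\end{pmatrix}.
\]

\begin{lemma}\label{lem:dilation}
If $\|M\|,\|M'\|\le1/2$, then $\|U(M)-U(M')\|\le2\|M-M'\|$.
\end{lemma}

\begin{proof}
For $X,Y\succeq\frac34I$ we have $\sqrt X-\sqrt Y=\int_0^\infty e^{-t\sqrt X}(X-Y)e^{-t\sqrt Y}\,\mathrm dt$, so $\|\sqrt X-\sqrt Y\|\le\|X-Y\|/\sqrt3$. Also $\|M^\dagger M-M'^\dagger M'\|\le\|M-M'\|$, and likewise for $MM^\dagger$. Add the bounds for the diagonal and the off-diagonal blocks.
\end{proof}

\subsection{Pseudoinverse by quantum singular value transformation}

We write $L^+$ for the Moore--Penrose pseudoinverse. For $b$ in the range of $L$, the vector $L^+b$ is the shortest solution of $Lx=b$. Hence $\|L^+\|\le G$ exactly when every such $b$ has a solution with $\|x\|\le G\|b\|$.

\begin{lemma}[\cite{GSLW}]\label{lem:qsvt}
Let $U$ be a $(\beta,w,0)$-block-encoding of $L\ne0$, where $\|L\|\le\beta/2$ and $\|L^+\|\le G$. Let $0<\varepsilon\le1/2$. There is a circuit with $Q=\cO(\beta G\log(1/\varepsilon))$ uses of $U^{\pm1}$, $\cO(1)$ more ancillas and $\cO(Qw)$ other gates, whose top-left block is within $\varepsilon$ of $\frac3{4G}L^+$. If $U$ encodes instead a matrix $L'$ with $\|L'\|\le\beta/2$, this block changes by at most $2Q\|L-L'\|/\beta$.
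\end{lemma}

\begin{proof}
Put $g=1/(\beta G)\le1/2$. By~\cite[Corollary 69]{GSLW} there is an odd real polynomial of degree $Q$, bounded by $1$ on $[-1,1]$ and within $\varepsilon$ of $3g/(4x)$ on $[g,1]$. Apply it by QSVT to $L^\dagger/\beta$, whose singular values lie in $\{0\}\cup[g,1]$. The resulting block depends only on the encoded matrix. We may therefore compute it with the encodings $U(L/\beta)$ and $U(L'/\beta)$, and Lemma~\ref{lem:dilation} gives the last claim.
\end{proof}

\subsection{Polynomials on a contour}

Let $\Gamma$ be a finite union of analytic Jordan curves with disjoint closed interiors, and let $\Lambda$ be a compact subset of the union of the interiors. Let $\cP_p$ be the polynomials of degree at most $p$, with $\|h\|^2=\int_\Gamma|h|^2|\mathrm dz|$. For $\lambda\in\Lambda$ put
\[
k_p(\lambda)=\max_{0\ne h\in\cP_p}\frac{|h(\lambda)|}{\|h\|},\qquad
\delta(\lambda)=\operatorname{dist}(\lambda,\Gamma),\qquad
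J(\lambda)=\int_\Gamma\frac{|\mathrm dz|}{|z-\lambda|^2}.
\]
The next lemma lists classical properties of the Szeg\H o kernel.

\begin{lemma}\label{lem:szego}
As $p\to\infty$, the functions $k_p$ increase uniformly on $\Lambda$ to a limit $k_\infty$, and
\[
\frac1{8\pi\delta(\lambda)}\le k_\infty(\lambda)^2\le\frac{J(\lambda)}{4\pi^2}.
\]
In particular, $1/\delta(\lambda)\le J(\lambda)$.
\end{lemma}

\begin{proof}
Cauchy's formula and the Cauchy--Schwarz inequality give $k_p^2\le J/(4\pi^2)$. They also give $|k_p(\lambda)-k_p(\lambda')|\le\frac1{2\pi}\|(z-\lambda)^{-1}-(z-\lambda')^{-1}\|$. So the increasing limit is continuous, and Dini's theorem gives uniform convergence.

Let $\varphi$ map the interior containing $\lambda$ conformally onto the unit disk, with $\varphi(\lambda)=0$. It extends conformally across the analytic boundary, and Koebe's theorem gives $|\varphi'(\lambda)|\ge1/(4\delta(\lambda))$. Let $h=\sqrt{\varphi'}$ near this closed interior and $h=0$ near the others. Then $\|h\|^2=2\pi$. By Runge's theorem, $h$ is a uniform limit of polynomials on the closed interiors. Hence $k_\infty(\lambda)^2\ge|\varphi'(\lambda)|/(2\pi)$.
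\end{proof}

\section{Rectangular linear system}\label{sec:system}

Let $\bA$ be $\kappa$-conditioned. Divide $f$ by $B$, and divide $z_j$ and $A_j$ by $\alpha_j+R_j$. By Appendix~\ref{app:reduction}, we may then move each $\Gamma_j$ slightly inward so that it becomes analytic, at the price of doubling $\tau$. We keep the name $\tau$ for the doubled value. Thus $\alpha_j\le1$, each $\Gamma_j$ lies in the closed unit disk, and
\begin{equation}\label{eq:normalized}
J(\lambda)\le\tau\ \text{ on }\Lambda_j,\qquad
\|S^{-1}A_jS-D_j\|\le\eta:=\frac1{100\,n\tau}.
\end{equation}
Lemma~\ref{lem:szego} gives $1\le1/\delta(\lambda)\le\tau$. Every eigenvalue of $A_j$ is within $\eta<1/\tau$ of $\Lambda_j$ by the Bauer--Fike theorem, so $\Gamma_j$ encloses it and~\eqref{eq:cauchy} applies. Since $|z-\lambda|\le2$, we also have $l_j\le4\tau$.

Until Section~\ref{sec:complexity}, $f$ is a polynomial of degree at most $d$ in each variable, with $|f|\le1$ on $\prod_j\Gamma_j$. Choose $p\ge1$ so that $k_\infty\le(1+\frac1{8n})k_p$ on every $\Lambda_j$, and put $q=p+d$. By Lemma~\ref{lem:szego}, on each $\Lambda_j$,
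\begin{equation}\label{eq:k}
\frac1{6\sqrt{\delta(\lambda)}}\le k_p\le k_q\le\frac{\sqrt\tau}{2\pi},
\qquad k_q\le\Bigl(1+\frac1{8n}\Bigr)k_p.
\end{equation}

\paragraph{The block for one variable.}
Fix $j$ and omit it from the notation. For $t\in\{p,q\}$, let $\cE_t$ be the space of linear maps $\cP_q\to\cP_t$ with the Hilbert--Schmidt norm. Let $T$ be an operator on a finite-dimensional Hilbert space $\cK$. We regard $\cP_t\otimes\cK$ as a space of $\cK$-valued polynomials, and $\cE_t\otimes\cK$ as the space of linear maps $\cP_q\to\cP_t\otimes\cK$. Put $\theta=\tau^{-1/2}$. For
\[
s\in\cK,\qquad X\in\cE_t\otimes\cK,\qquad\xi\in\cP_{t-1}\otimes\cK,
\]
define $G_t(T)(s,X,\xi)=(Y,r)$ by
\begin{equation}\label{eq:block}
\begin{aligned}
Y(u)&=X(zu)-TX(u)\qquad(u\in\cP_{q-1}),\\
r&=\theta\,\bigl(X(1)-s\bigr)-(z-T)\,\xi .
\end{aligned}
\end{equation}
Here $Y$ is a linear map $\cP_{q-1}\to\cP_t\otimes\cK$, and $r\in\cP_t\otimes\cK$. The norms of $X$ and $Y$ are always Hilbert--Schmidt norms, and $\|(Y,r)\|^2=\|Y\|^2+\|r\|^2$. For a $\cK$-valued polynomial $h=\sum_kz^kh_k$, write $h[T]=\sum_kT^kh_k$.

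\begin{lemma}\label{lem:kernel}
Given $s$ and $X$, put $h=X(1)$. There is a $\xi$ with $G_t(T)(s,X,\xi)=0$ if and only if $X(u)=u(T)h$ for all $u\in\cP_q$ and $s=h[T]$.
\end{lemma}

\begin{proof}
The equation $Y=0$ says that $X(z^k)=T^kh$ for $0\le k\le q$. The polynomial $h-h[T]=\sum_k(z^k-T^k)h_k$ has the form $(z-T)\xi$. Conversely, $((z-T)\xi)[T]=0$ for every $\xi$. So $r=0$ can be solved for $\xi$ exactly when $s=h[T]$.
\end{proof}

The next lemma says that one can pass between $s$ and $X$, in either direction, with growth at most $1+1/n$. This is what prevents an exponential loss.

\begin{lemma}\label{lem:stable}
Suppose that $\|T-D\|\le\eta$ for a normal operator $D$ with spectrum in $\Lambda$.
\begin{enumerate}
\item[(a)] If $t\in\{p,q\}$ and $G_t(T)(s,X,\xi)=\rho$, then
\[
\|s\|\le(1+\tfrac1n)\|X\|+3\tau\|\rho\|,\qquad\|\xi\|\le8\|X\|+12\tau\|\rho\|.
\]
\item[(b)] For every $s$ and $\rho$ there are $X$ and $\xi$ with $G_p(T)(s,X,\xi)=\rho$ and
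\[
\|X\|\le(1+\tfrac1n)\|s\|+6\tau\|\rho\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: $\cK=\mathbb C$ and $T=\lambda\in\Lambda$.}
Write $\delta=\delta(\lambda)$ and $\rho=(Y,r)$. Let $P:\cP_{q-1}\to\cP_q$ be multiplication by $z-\lambda$. It is injective, $\|P^+\|\le1/\delta\le\tau$, and $Y=XP$. Let $e_t\in\cP_t$ be the shortest polynomial with $e_t(\lambda)=1$, so that $\|e_t\|=1/k_t$. The range of $P$ consists of the polynomials vanishing at $\lambda$. The orthogonal projection onto its complement is $u\mapsto u(\lambda)e_q$. With $g=X(e_q)$ we therefore have
\begin{equation}\label{eq:decomp}
X(u)=u(\lambda)\,g+YP^+u,\qquad k_q\|g\|\le\|X\|.
\end{equation}
In particular $X(1)=g+Yv$, where $v=P^+1=(1-e_q)/(z-\lambda)$. By~\eqref{eq:k},
\[
\|v\|\le\sqrt{J(\lambda)}+\frac1{\delta k_q}\le7\sqrt\tau .
\]
Evaluating the second equation of~\eqref{eq:block} at $z=\lambda$ gives $s=g(\lambda)+\omega$, where
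\[
\omega=(Yv)(\lambda)-r(\lambda)/\theta,\qquad
|\omega|\le\frac{\tau}{2\pi}\bigl(7\|Y\|+\|r\|\bigr)\le2\tau\|\rho\|.
\]
Here $|g(\lambda)|\le k_q\|g\|\le\|X\|$. Moreover $\xi=(\theta g+\theta Yv-\theta s-r)/(z-\lambda)$, so
\[
\|\xi\|\le\frac{\theta}{\delta k_q}\|X\|+\frac{7\|Y\|+\|r\|}\delta+\theta\sqrt{J(\lambda)}\,|s|
\le6\|X\|+8\tau\|\rho\|+|s|.
\]
We have shown that
\begin{equation}\label{eq:scalar-a}
\|s\|\le\|X\|+2\tau\|\rho\|,\qquad\|\xi\|\le7\|X\|+10\tau\|\rho\|.
\end{equation}

Now let $t=p$, and let $s$ and $\rho$ be given. Define $\omega$ as above, put $g=(s-\omega)e_p$, and define $X$ by the formula in~\eqref{eq:decomp}. Then $XP=Y$. The polynomial $\theta(X(1)-s)-r$ vanishes at $\lambda$, and dividing it by $z-\lambda$ gives $\xi$. This solution is linear in $(s,\rho)$, and
\begin{equation}\label{eq:scalar-b}
\|X\|\le\bigl(1+\tfrac1{8n}\bigr)\bigl(\|s\|+3\tau\|\rho\|\bigr),
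\end{equation}
because $\|X\|\le(k_q/k_p)|s-\omega|+\|Y\|/\delta$.

\emph{Step 2: $T=D$.}
In an orthonormal eigenbasis of $D$, the equations are an orthogonal direct sum of scalar ones. By Minkowski's inequality, \eqref{eq:scalar-a} still holds. For the same reason there is a solution, linear in $(s,\rho)$, that satisfies~\eqref{eq:scalar-b}.

\emph{Step 3: general $T$.}
The map $\Delta=G_t(T)-G_t(D)$ does not involve $s$, and $\|\Delta(X,\xi)\|\le\eta(\|X\|+\|\xi\|)$. Recall that $\eta\tau=1/(100n)$.

For (a), let $\rho_0=G_t(D)(s,X,\xi)$. By Step 2, $\|\rho_0\|\le\|\rho\|+8\eta\|X\|+\frac1{10}\|\rho_0\|$. Hence $\tau\|\rho_0\|\le\frac{10}9\tau\|\rho\|+\frac{0.09}n\|X\|$. Substituting this into~\eqref{eq:scalar-a}, with $\rho_0$ in place of $\rho$, gives (a).

For (b), fix $s$ and let $(X,\xi)$ be the solution from Step 2 with right-hand side $\rho_0$. By~\eqref{eq:scalar-a} and~\eqref{eq:scalar-b},
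\[
\|X\|+\|\xi\|\le9\|s\|+37\tau\|\rho_0\|.
\]
So the affine map $\rho_0\mapsto\rho-\Delta(X,\xi)$ has a linear part of norm at most $0.37$, and it has a fixed point. At the fixed point, $G_p(T)(s,X,\xi)=\rho$ and $\|\rho_0\|\le1.6\|\rho\|+15\eta\|s\|$. Then~\eqref{eq:scalar-b} gives
\[
\|X\|\le\bigl(1+\tfrac1{8n}\bigr)\Bigl(\bigl(1+\tfrac{0.45}n\bigr)\|s\|+4.8\,\tau\|\rho\|\Bigr),
\]
which implies (b).
\end{proof}

\paragraph{The system for $n$ variables.}
A superscript $(j)$ now indicates the contour $\Gamma_j$. Put
\[
\cH_0=\cH_0'=\mathbb C^m,\qquad\cH_j=\cE_p^{(j)}\otimes\cH_{j-1},\qquad\cH_j'=\cE_q^{(j)}\otimes\cH_{j-1}'.
\]
The matrices $A_i$ act on the factor $\mathbb C^m$ of each space. For $0\le k\le d$, define $Z_j^k:\cE_p^{(j)}\to\cE_q^{(j)}$ by $(Z_j^kX)(u)=z_j^kX(u)$. Write $f=\sum_{\boldsymbol k}f_{\boldsymbol k}z_1^{k_1}\cdots z_n^{k_n}$, and define $F_j:\cH_j\to\cH_j'$ by
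\[
F_j=\sum_{\boldsymbol k}f_{\boldsymbol k}\;Z_j^{k_j}\otimes\dots\otimes Z_1^{k_1}\otimes A_{j+1}^{k_{j+1}}\cdots A_n^{k_n},\qquad0\le j\le n.
\]
Thus $F_0=f(\bA)$. The map $F_n$ does not involve $\bA$. It is multiplication by $f$ on $\bigotimes_j\cP_p^{(j)}\subset L^2(\prod_j\Gamma_j)$, tensored with an identity, so $\|F_n\|\le1$.

The unknown vector $\bx$ has the components $x_j\in\cH_j$ for $0\le j\le n$, the components $x_j'\in\cH_j'$ and $\xi_j,\xi_j'$ for $1\le j\le n$, and one more component $y\in\mathbb C^m$. We abbreviate $x_0'=y/\sqrt n$. Define $\cL(\bA)\bx=\bb$ by
\begin{equation}\label{eq:system}
\begin{aligned}
b_0&=x_0/(\sqrt n\,\tau),\\
b_j&=G_p^{(j)}(A_j)(x_{j-1},x_j,\xi_j),&&1\le j\le n&&\text{(forward equations)},\\
b_*&=x_n'-F_nx_n,\\
b_j'&=G_q^{(j)}(A_j)(x_{j-1}',x_j',\xi_j'),&&1\le j\le n&&\text{(backward equations)}.
\end{aligned}
\end{equation}
The vectors $\bx$ and $\bb$ carry the norms of orthogonal direct sums. The forward equations do not determine $x_j$ from $x_{j-1}$, while the backward equations constrain $x_j'$. So $\cL(\bA)$ has both a kernel and a cokernel. Let $E_{\rm in}$ embed $\mathbb C^m$ as the component $b_0$, and let $E_{\rm out}$ embed it as the component $y$.

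\begin{proposition}[Exact representation]\label{prop:exact}
Let $\bA$ be a commuting tuple. Any $x_j,\xi_j$ that satisfy $b_1=\dots=b_n=0$ extend to a vector $\bx$ with $b_*=0$ and all $b_j'=0$. Every such extension has $x_j'=F_jx_j$ for $0\le j\le n$. Consequently,
\begin{equation}\label{eq:representation}
E_{\rm out}^\dagger\,\cL(\bA)^+E_{\rm in}=n\tau\,f(\bA).
\end{equation}
\end{proposition}

\begin{proof}
The equation $b_*=0$ says that $x_n'=F_nx_n$. Suppose that $x_j'=F_jx_j$ for some $j\ge1$. Write $F_j=\sum_kZ_j^k\otimes C_k$ with $C_k:\cH_{j-1}\to\cH_{j-1}'$. Since the tuple commutes, $A_jC_k=C_kA_j$ and $F_{j-1}=\sum_kA_j^kC_k$.

By Lemma~\ref{lem:kernel}, $x_j(u)=u(A_j)h$ for a polynomial $h=\sum_iz_j^ih_i$ with $h[A_j]=x_{j-1}$. Hence $x_j'(u)=u(A_j)h'$, where $h'=\sum_{k,i}z_j^{k+i}C_kh_i$. Moreover,
\[
h'[A_j]=\sum_kA_j^kC_k\sum_iA_j^ih_i=F_{j-1}x_{j-1}.
\]
By Lemma~\ref{lem:kernel} again, the equation $b_j'=0$ has a solution $(x_{j-1}',\xi_j')$, and it forces $x_{j-1}'=F_{j-1}x_{j-1}$. Downward induction proves the first two claims.

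For any $x_0$, the forward equations with $b_1=\dots=b_n=0$ are solvable: take $x_j(u)=u(A_j)x_{j-1}$. So $\cL(\bA)\bx=E_{\rm in}\psi$ is solvable for every $\psi$. Every solution has $x_0=\sqrt n\,\tau\psi$ and $y=\sqrt n\,F_0x_0=n\tau f(\bA)\psi$. This holds in particular for the shortest solution.
\end{proof}

\begin{proposition}[Singular value gap]\label{prop:gap}
Under~\eqref{eq:normalized}, $\|\cL(\bA)^+\|\le C_0\,n\kappa\tau$ with $C_0=800$.
\end{proposition}

\begin{proof}
Put $T_j=S^{-1}A_jS$. The map $\cL$ is affine in the tuple, and its coefficients act trivially on $\mathbb C^m$. Hence
\[
\cL(\bA)=(I\otimes S)\,\cL(\bT)\,(I\otimes S^{-1}).
\]
It therefore suffices to find, for each $\bb=\cL(\bT)\widetilde\bx$, a solution of $\cL(\bT)\bx=\bb$ with $\|\bx\|\le C_0n\tau\|\bb\|$.

Put $\mu=\sqrt n\,\tau\|\bb\|$. Then $\tau\sum_{j\ge1}\|b_j\|$, $\tau\sum_j\|b_j'\|$ and $\|b_*\|$ are all at most $\mu$. Set $x_0=\sqrt n\,\tau b_0$, and choose $x_j,\xi_j$ for $j=1,\dots,n$ in turn by Lemma~\ref{lem:stable}(b). Since $(1+1/n)^n\le e$, we get
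\[
\|x_j\|\le e(\mu+6\mu)\le20\mu .
\]
The differences $x_j-\widetilde x_j$ and $\xi_j-\widetilde\xi_j$ satisfy the forward equations with zero right-hand side, and $x_0=\widetilde x_0$. The tuple $\bT$ commutes, so Proposition~\ref{prop:exact} extends these differences to an element of the kernel of $\cL(\bT)$. Adding that element to $\widetilde\bx$ gives a solution $\bx$ with the chosen components $x_j,\xi_j$.

This solution has $\|x_n'\|\le\|x_n\|+\|b_*\|\le21\mu$. Lemma~\ref{lem:stable}(a), applied for $j=n,\dots,1$, gives $\|x_j'\|\le e(21\mu+3\mu)\le66\mu$ for $0\le j\le n$. It also gives $\|\xi_j\|,\|\xi_j'\|\le540\mu$. Finally, $\|y\|\le66\sqrt n\,\mu$. Thus
\[
\|\bx\|^2\le(4\cdot66^2+2\cdot540^2)\,n\mu^2\le(800\,n\tau\|\bb\|)^2.\qedhere
\]
\end{proof}

\subsection{Quantum algorithm}\label{sec:algorithm}

The block~\eqref{eq:block} is a sum of six terms:
\begin{equation}\label{eq:terms}
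X\mapsto X(z\,\cdot),\quad X\mapsto\theta X(1),\quad s\mapsto-\theta s,\quad\xi\mapsto-z\xi,\quad
X\mapsto-TX|_{\cP_{q-1}},\quad\xi\mapsto T\xi .
\end{equation}
The first four do not involve $T$. They have norm at most $2$, because $|z|\le1$ and $\theta\|1\|=\sqrt{l_j/\tau}\le2$.

Fix one of the six terms and one direction, forward or backward. The copies of this term for $j=1,\dots,n$ act on distinct components of $\bx$ and map into distinct components of $\bb$. So they form an orthogonal direct sum. For the first four terms, this sum is a known matrix of norm at most $2$. For the last two, it is a known contraction times $\bigoplus_jI\otimes A_j/\alpha_j$, and one use of $\SEL$ block-encodes it.

The equations for $b_0$ and $b_*$ contribute three more known contractions. Hence $\cL(\bA)$ is a sum of $15$ matrices, each block-encoded with normalization $2$. This gives $\|\cL(\bA)\|\le30$, and an exact block-encoding with normalization $60$ that uses four matrix queries.

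The algorithm applies Lemma~\ref{lem:qsvt} to this encoding, with $G=C_0n\kappa\tau$ and accuracy $\epsilon/2$. The input is placed in the component $b_0$, and the output is read from the component $y$. By Propositions~\ref{prop:exact} and~\ref{prop:gap}, the resulting block is within $\epsilon/2$ of
\[
\frac{3}{4C_0n\kappa\tau}\cdot n\tau f(\bA)=\frac{f(\bA)}\nu,\qquad\nu=\tfrac43C_0\kappa .
\]

\subsection{Complexity analysis}\label{sec:complexity}

The circuit makes $\cO(n\kappa\tau\log(1/\epsilon))$ matrix queries. This number depends on neither $p$ nor $d$.

Now let $f$ be holomorphic with $|f|\le1$. The two propositions imply that
\begin{equation}\label{eq:vn}
\|g(\bA)\|\le C_0\kappa\max\nolimits_{\prod_j\Gamma_j}|g|
\end{equation}
for every polynomial $g$. By Appendix~\ref{app:reduction}, $f$ is a uniform limit on $\prod_j\Gamma_j$ of polynomials bounded by $1$ there. By~\eqref{eq:cauchy}, inequality~\eqref{eq:vn} passes to such limits. We run the algorithm with a polynomial $g$ that satisfies $|g|\le1$ and $|f-g|\le\epsilon'\le\epsilon/4$ on $\prod_j\Gamma_j$. This adds at most $C_0\kappa\epsilon'/\nu\le\epsilon/4$ to the error of the block. Undoing the scaling of $f$ multiplies $\nu$ by $B$.

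For the problem of Definition~\ref{def:problem}, let $\sigma\le\|f(\bA)\ket\psi\|$. Construct a block $M$ with $\|\nu M-f(\bA)\|\le\sigma\epsilon/2$. The normalized versions of $M\ket\psi$ and $f(\bA)\ket\psi$ then differ by at most $\epsilon$, and $\|M\ket\psi\|\ge3\sigma/(4\nu)$. Fixed-point amplitude amplification~\cite{YLC} reaches success probability $1/2$ with $\cO(\nu/\sigma)$ uses of the circuit and of $U_\psi$. We have proved the main theorem.

\begin{theorem}[Complexity of the linear system approach]\label{thm:main}
Let $f$ be holomorphic on $\prod_j\Omega_j$ with $|f|\le B$, let $\tau$ satisfy~\eqref{eq:tau}, and let $0<\epsilon\le1/2$. For all $\kappa$-conditioned commuting tuples $\bA$ the following hold, with absolute constants.
\begin{enumerate}
\item[(a)] A circuit with $\cO(n\kappa\tau\log(1/\epsilon))$ matrix queries block-encodes $f(\bA)$ with normalization $\nu=\cO(\kappa B)$ and error at most $\nu\epsilon$.
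\item[(b)] Given $0<\sigma\le\min\{\|f(\bA)\ket\psi\|,\kappa B\}$, the problem of Definition~\ref{def:problem} can be solved with
\[
\cO\left(\frac{n\kappa^2\tau B}\sigma\log\frac{\kappa B}{\sigma\epsilon}\right)
\]
matrix queries and $\cO(\kappa B/\sigma)$ calls to $U_\psi$ and its inverse.
\end{enumerate}
\end{theorem}

\subsection{Gate-efficient algorithm for circles}

Let $\Gamma_j=\{|z|=R_j\}$ and $\Lambda_j=\{|z|\le r_j\}$. In this case every choice above can be made explicit. On a circle of radius $R$ we have $J(\lambda)=2\pi R/(R^2-|\lambda|^2)$. So moving inward to the radius $R_j'=(R_j+r_j)/2$ at most doubles $\tau$. Also,~\eqref{eq:tau} gives $\tau\ge\pi R_j/(R_j-r_j)$. Hence both $R_j'/R_j$ and $r_j/R_j'$ are at most $1-1/\tau$.

Monomials are orthogonal on a circle, so $k_p^2/k_\infty^2=1-|\lambda/R_j'|^{2p+2}$. Thus $p=\lceil\tau\ln(9n)\rceil$ is large enough. Take $B=1$. By Cauchy's estimate for $\zeta\mapsto f(\zeta\boldsymbol z)$, each homogeneous part of $f$ is bounded by $1$ on the original polydisk. On the smaller polydisk, the Taylor polynomial of total degree $d$ therefore has error at most $\sum_{k>d}(1-1/\tau)^k\le\tau e^{-d/\tau}$. Make this at most $\epsilon'/2$, and divide the polynomial by $1+\epsilon'/2$. The result is an admissible $g$ with $d=\cO(\tau\log(\tau/\epsilon'))$. We enlarge $d$ so that $N=q+1$ is a power of two.

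Use normalized monomials as bases. Then $\cE_t^{(j)}$ occupies two registers of $\log_2N$ qubits. A unary register of $\cO(n)$ qubits labels the component of $\bx$ or $\bb$, and unused registers hold $0$. Apart from the factor $T$, each term in~\eqref{eq:terms} is a scalar multiple of a partial permutation of basis states. It tests the ranges of the indices, shifts at most one index by one, and changes the label. Its direct sum over $j$ takes $\cO(n\log N)$ gates.

It remains to implement $F_n$, which is multiplication by $g$. The products have degree less than $N$ in each variable. So we may apply a Fourier transform to the $n$ registers that hold the factors $\cP_p^{(j)}$, multiply by the values of $g$ at the points
\begin{equation}\label{eq:grid}
\bigl(R_1'e^{2\pi\mathrm ik_1/N},\dots,R_n'e^{2\pi\mathrm ik_n/N}\bigr),\qquad0\le k_j<N,
\end{equation}
and transform back. The transforms take $\cO(n\log^2N)$ gates.

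Let $O_f$ block-encode, with normalization $1$, the diagonal matrix of the values of $f/B$ at the points~\eqref{eq:grid}. It amounts to a coherent evaluation of $f$ and a controlled rotation. Using $O_f$ in place of the values of $g$ changes $\cL(\bA)$ by at most $\epsilon'$ and keeps its norm at most $30$. Choose $\epsilon'=\epsilon/(4Q)$, with $Q$ as in Lemma~\ref{lem:qsvt}. By that lemma, the substitution adds less than $\epsilon/4$ to the error of the block. In particular, $g$ never has to be computed.

\begin{theorem}\label{thm:gates}
For circular contours as above, let $N=\cO(\tau\log(n\kappa\tau/\epsilon))$ be the grid size just chosen. The block-encoding of Theorem~\ref{thm:main}(a) can be implemented with $a+\cO(n\log N)$ ancilla qubits. For each matrix query it uses $\cO(1)$ calls to $O_f^{\pm1}$ and $\cO(a+n\log^2N)$ other one- and two-qubit gates.
\end{theorem}

\section{Lower bounds}\label{sec:lower}

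In this section the oracles are $U_{A_j}=U(A_j/\alpha_j)$. We start with a form of the hybrid argument~\cite{BBBV}.

\begin{lemma}\label{lem:hybrid}
Let $\bA$ and $\bA'$ be commuting tuples with $\|A_j\|,\|A_j'\|\le\alpha_j/2$ and $\|A_j-A_j'\|\le\vartheta\alpha_j/2$. Let $\psi_0$ be a unit vector with $f(\bA)\psi_0=0\ne f(\bA')\psi_0$. For $N\ge4$, let $\bA^{(i)}$ be the direct sum of $N$ copies of $\bA$ with the $i$th copy replaced by $\bA'$. Put $\ket\psi=N^{-1/2}\sum_{i=1}^N\ket i\otimes\psi_0$. Then an algorithm that solves the problem of Definition~\ref{def:problem} for every $\bA^{(i)}$ makes at least $\sqrt N/(10\vartheta)$ matrix queries.
\end{lemma}

\begin{proof}
The target state for $\bA^{(i)}$ lies in the $i$th summand. Since $\epsilon\le1/2$, measuring the summand of the output returns $i$ with probability at least $\frac12\cdot\frac34$.

Purify the algorithm, and suppose that it makes $Q$ queries. Let $\phi_i$ be its final state on $\bA^{(i)}$, and let $\phi_0$ be its final state when no copy is replaced. If $\phi_0$ returns $i$ with probability $p_i$, then $\|\phi_i-\phi_0\|\ge\sqrt{3/8}-\sqrt{p_i}$. The average of this over $i$ is at least $\sqrt{3/8}-N^{-1/2}>1/10$.

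Replacing the $i$th copy changes $\SEL$ only on the $i$th summand, and by at most $\vartheta$ (Lemma~\ref{lem:dilation}). Let $\Pi_i$ project onto that summand, and let $\phi_0^t$ be the state before query $t$ in the unmodified run. Telescoping gives $\|\phi_i-\phi_0\|\le\vartheta\sum_t\|\Pi_i\phi_0^t\|$. By the Cauchy--Schwarz inequality, the average over $i$ is at most $\vartheta Q/\sqrt N$.
\end{proof}

Fix $0<\delta\le1/4$. Take $\alpha_j=1$ and $\Lambda_j=\{\pm\delta\}$, and let $\Gamma_j$ consist of the two circles of radius $\delta/2$ about $\pm\delta$. Then $\tau=16\pi/\delta$ satisfies~\eqref{eq:tau}. The locally constant function
\[
f(\boldsymbol z)=\frac12\Bigl(1-\prod_{j=1}^n\operatorname{sgn}\operatorname{Re}z_j\Bigr)
\]
is holomorphic on $\prod_j\Omega_j$, with $B=1$.

\begin{theorem}[Optimality]\label{thm:lower}
Let $n\ge3$ and $4\le\kappa\le4(4\delta)^{-\lfloor n/3\rfloor}$. Consider the data above, and tuples with spectra in $\{\pm\delta\}$ that have a common eigenbasis of condition number at most $\kappa$.
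\begin{enumerate}
\item[(a)] Suppose a circuit block-encodes $f(\bA)$ for all such tuples, with normalization $\nu$ and error at most $\kappa/32$. Then $\nu\ge3\kappa/32$, and the circuit makes at least $n\kappa^2/(384\,\delta\nu)$ matrix queries.
\item[(b)] Let $\sigma=\kappa/(8\sqrt N)$ for an integer $N\ge4$. Solving the problem of Definition~\ref{def:problem} for all such tuples with $\|f(\bA)\ket\psi\|=\sigma$ takes at least $n\kappa^2/(1920\,\delta\sigma)=\Omega(n\kappa^2\tau B/\sigma)$ matrix queries.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $k=\kappa/4$ and $\ell=\lfloor n/3\rfloor$. We use the orthonormal basis $\ket{c,y}$ with $c\in\{1,2\}$ and $y\in\{0,1\}^n$, and write $|y|$ for the Hamming weight. Let $V_j$ flip the $j$th bit of $y$, and put $V=V_1\cdots V_n$. Let $\zeta$ equal $0$ on $[0,\ell]$, equal $1$ on $[n-\ell,n]$, and be linear in between. Its slope is at most $3/n$. With $w(y)=k^{\min\{|y|,\,n-|y|,\,\ell\}/\ell}$, define
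\[
W\ket{1,y}=w(y)\ket{1,y},\quad W\ket{2,y}=\frac k{w(y)}\ket{2,y},\qquad
Z\ket{1,y}=\zeta(|y|)\ket{2,y},\quad Z\ket{2,y}=0.
\]
Then $I\preceq W\preceq kI$, $\|Z\|\le1$, and $Z^2=ZV_jZ=0$. Consider the commuting tuples
\[
A_j=\delta\,WV_jW^{-1},\qquad
A_j'=\delta\,W(I+Z)V_j(I-Z)W^{-1}=A_j+\delta\,W[Z,V_j]W^{-1}.
\]
The $V_j$ are commuting Hermitian involutions. Both $W$ and $W(I+Z)$ have norm at most $2k$, and their inverses have norm at most $2$. So these two tuples, and all their direct sums, belong to the class in the theorem.

Let $y^j$ be $y$ with bit $j$ flipped. The difference $A_j'-A_j$ vanishes on $\ket{2,y}$, and
\[
(A_j'-A_j)\ket{1,y}=\delta\,\bigl(\zeta(|y^j|)-\zeta(|y|)\bigr)\,\frac{k}{w(y^j)\,w(y)}\,\ket{2,y^j}.
\]
This is nonzero only when $|y|$ and $|y^j|$ both lie in $[\ell,n-\ell]$, and there $w=k$. Hence
\[
\|A_j'-A_j\|\le\frac{3\delta}{nk}.
\]
One flip changes $w$ by a factor of at most $k^{1/\ell}$. So $\|A_j\|\le\delta k^{1/\ell}\le1/4$ and $\|A_j'\|\le1/2$. The norm hypotheses of Lemma~\ref{lem:hybrid} thus hold with $\vartheta=6\delta/(nk)$.

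The vector $\psi_0=(\ket{1,0^n}+\ket{1,1^n})/\sqrt2$ is fixed by $W$ and by $V$. We have $f(\bA)=\frac12W(I-V)W^{-1}$ and $f(\bA')=f(\bA)-\frac12W[Z,V]W^{-1}$. Therefore
\[
f(\bA)\psi_0=0,\qquad f(\bA')\psi_0=\frac k2\cdot\frac{\ket{2,0^n}-\ket{2,1^n}}{\sqrt2}.
\]

For (a), the error is at most $k/8$, so $\nu\ge k/2-k/8$. The encoded blocks for $\bA$ and $\bA'$ differ by at least $k/(4\nu)$. By Lemma~\ref{lem:dilation}, a circuit with $Q$ queries changes by at most $Q\vartheta$. Thus $Q\ge nk^2/(24\,\delta\nu)$.

For (b), the instances of Lemma~\ref{lem:hybrid} have output norm $k/(2\sqrt N)=\sigma$. That lemma gives $Q\ge\sqrt N\,nk/(60\,\delta)=nk^2/(120\,\delta\sigma)$.
\end{proof}

The same bounds hold when each $\Gamma_j$ is a single curve, as in~\cite{JA}. Join the two closed disks by the real segment between them. Mergelyan's theorem, followed by a small affine correction, gives a polynomial $g$ with $g(\pm\delta)=\pm1$ and $|g|<1+1/n$ on this set. The inequality persists when the segment is widened to a thin strip. The boundary of the resulting region has $\tau=\cO(1/\delta)$. The function $\frac12(1-\prod_jg(z_j))$ has $B<2$ and agrees with $f$ on $\{\pm\delta\}^n$.

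Finally, we show that separate resolvent bounds cannot give a subexponential estimate.

\begin{proposition}\label{prop:resolvent}
Let every $\Gamma_j$ be the unit circle, let $f=z_1\cdots z_n$, so that $B=1$, and let $\gamma>1$. Suppose that the only promise on the commuting tuple is that its spectra are enclosed and its resolvents have norm at most $\gamma$ on the contours. Then the problem of Definition~\ref{def:problem} requires at least $(\gamma-1)^n/(10\|f(\bA)\ket\psi\|)$ matrix queries in the worst case.
\end{proposition}

\begin{proof}
On $n$ qubits, let $A_j=0$, and let $A_j'$ act as $(\gamma-1)\ket1\bra0$ on qubit $j$. Since $A_j'^2=0$, its resolvent has norm at most $\gamma$ on the unit circle. Apply Lemma~\ref{lem:hybrid} with $\alpha_j=2(\gamma-1)$, $\vartheta=1$ and $\psi_0=\ket{0^n}$. The output norm is $(\gamma-1)^n/\sqrt N$, and $\sqrt N/10$ queries are needed.
\end{proof}

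\section{Application to matrix polynomials}\label{sec:poly}

Let $f$ be a polynomial of total degree $d\ge1$. Suppose that $A_j=SD_jS^{-1}$ with diagonal $D_j$ and $\|S\|\|S^{-1}\|\le\kappa$. Let $\sigma$ be as in Theorem~\ref{thm:main}(b).

\subsection{Complex spectra}

Let the spectral radius of $A_j$ be at most $r_j$, where $0<r_j\le\alpha_j$. First take the circles of radii $r_j+\alpha_j$, as in~\cite[Section 5.1]{JA}, and let $B$ be the maximum of $|f|$ on their product. Then $\tau=6\pi$ satisfies~\eqref{eq:tau}. Theorem~\ref{thm:main} prepares the output state with
\[
\cO\left(\frac{n\kappa^2B}\sigma\log\frac{\kappa B}{\sigma\epsilon}\right)
\]
matrix queries, with no explicit dependence on $d$.

This $B$ can exceed $B_0=\max_{|z_j|\le r_j}|f|$ by a factor exponential in $d$. We can avoid that loss, because our normalization does not grow as the contours approach the spectra. Take the radii $(1+1/d)r_j$. The maximum principle for $\zeta\mapsto\zeta^{-d}f(\zeta\boldsymbol z)$ on $|\zeta|\ge1$ gives $B\le eB_0$. With $\alpha=\max_j\alpha_j/r_j$, we may take $\tau=6\pi d\alpha$. So $f(\bA)$ has a block-encoding with normalization $\cO(\kappa B_0)$ that uses
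\[
\cO\bigl(nd\kappa\alpha\log(1/\epsilon)\bigr)
\]
matrix queries. Theorem~\ref{thm:gates} applies to both choices of circles. For the second choice, with $\gamma_j=\kappa/\delta_j$, the factor $\Pi$ in~\eqref{eq:JA} is at least $(d\kappa)^n$.

\subsection{Real spectra}

Let $\alpha_j=1$, let the spectra lie in $[-\frac12,\frac12]$, and put $B_0=\max_{[-1,1]^n}|f|$. Take for $\Gamma_j$ the ellipse $z=(w+w^{-1})/2$ with $|w|=1+1/d$. Substituting $w_j=\zeta u_j$ with $|u_j|=1$ turns $f$ into a Laurent polynomial in $\zeta$ of degree at most $d$, bounded by $B_0$ on $|\zeta|=1$. Hence $B\le eB_0$ again.

The ellipse is convex and encloses the rhombus with vertices $\pm1$ and $\pm\mathrm i/(2d)$. Its distance from $[-\frac12,\frac12]$ is therefore at least $1/(5d)$, and $\tau=\cO(d)$. We obtain normalization $\cO(\kappa B_0)$ with $\cO(nd\kappa\log(1/\epsilon))$ matrix queries. This extends the $\cO(nd)$ bound of~\cite{WangHerm} from Hermitian to non-normal tuples, at the price of a margin at the ends of the interval and a logarithmic dependence on the error.

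{\small
\begin{thebibliography}{WZD$^+$26b}

\bibitem[BBBV97]{BBBV} C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.}, 26:1510--1523, 1997.

\bibitem[Ber14]{Berry} D.~W. Berry. High-order quantum algorithm for solving linear differential equations. \emph{J. Phys. A}, 47:105301, 2014.

\bibitem[BSS23]{BSS} Y.~Borns-Weil, T.~Saffat, and Z.~Stier. A quantum algorithm for functions of multiple commuting Hermitian matrices. arXiv:2302.11139, 2023.

\bibitem[CD78]{CD} M.~J. Cowen and R.~G. Douglas. Complex geometry and operator theory. \emph{Acta Math.}, 141:187--261, 1978.

\bibitem[DS26]{DS} A.~M. Dalzell and Y.~Su. Quantum oblique eigenprojection. arXiv:2609.40254, 2026.

\bibitem[Dur70]{Duren} P.~L. Duren. \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.

\bibitem[GSLW19]{GSLW} A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe. Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics. In \emph{STOC}, 2019. Numbering as in arXiv:1806.01838.

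\bibitem[JA26]{JA} S.~Jiang and D.~An. Contour-integral and Fourier transform based multivariable quantum eigenvalue transformation for commuting matrices. arXiv:2609.32262, 2026.

\bibitem[JWYZ26]{JWYZ} M.~Jing, X.~Wang, Z.~Yu, and L.~Zhang. Multivariate quantum signal processing with optimal query complexity. arXiv:2610.03393, 2026.

\bibitem[KT07]{KT} H.-K. Kwon and S.~Treil. Similarity of operators and geometry of eigenvector bundles. arXiv:0712.0114, 2007.

\bibitem[Low26]{Low} G.~H. Low. Multivariate quantum signal processing. arXiv:2610.01125, 2026.

\bibitem[LS24a]{LSqep} G.~H. Low and Y.~Su. Quantum eigenvalue processing. arXiv:2401.06240, 2024.

\bibitem[LS24b]{LSprec} G.~H. Low and Y.~Su. Quantum linear system algorithm with optimal queries to initial state preparation. arXiv:2410.18178, 2024.

\bibitem[SWY$^+$26]{Shen} Z.~Shen, Y.~Wu, X.~Yuan, X.-M. Zhang, and Y.~Zhang. Quantum algorithms for multivariable polynomial transformations: from efficient synthesis to quantum channel transformations. arXiv:2610.08714, 2026.

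\bibitem[WZD$^+$26a]{WangHerm} C.~Wang, X.-N. Zhuang, M.~Dou, Z.-Y. Chen, and G.-P. Guo. Multivariate quantum signal processing on commuting Hermitian operators. arXiv:2612.38137, 2026.

\bibitem[WZD$^+$26b]{WangNT} C.~Wang, X.-N. Zhuang, M.~Dou, Z.-Y. Chen, Y.-C. Wu, and G.-P. Guo. Norm-tight block-encodings for quantum matrix functions: unifying fractional dynamics and non-Hermitian polynomials. arXiv:2612.12829, 2026.

\bibitem[YLC14]{YLC} T.~J. Yoder, G.~H. Low, and I.~L. Chuang. Fixed-point quantum search with an optimal number of queries. \emph{Phys. Rev. Lett.}, 113:210501, 2014.

\end{thebibliography}
}

\appendix
\section{Reduction to analytic contours and polynomials}\label{app:reduction}

Let $\phi$ map the unit disk conformally onto the interior of one of the curves in $\Gamma_j$. By Carath\'eodory's theorem, $\phi$ extends to a homeomorphism of the closures. The curve is rectifiable, so $\phi'\in H^1$, and $t\mapsto\phi(e^{\mathrm it})$ is absolutely continuous with speed $|\phi'(e^{\mathrm it})|$~\cite[Theorems 3.11 and 3.12]{Duren}. As $r\uparrow1$, it follows that $\phi(re^{\mathrm it})$ converges uniformly and $\phi'(re^{\mathrm it})$ converges in $L^1$. The set $\Lambda_j$ has positive distance from the curve. Therefore
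\[
\int_0^{2\pi}\frac{r\,|\phi'(re^{\mathrm it})|}{|\phi(re^{\mathrm it})-\lambda|^2}\,\mathrm dt
\]
converges to the corresponding integral over the curve, uniformly for $\lambda\in\Lambda_j$. Replace every curve by its analytic level curve $\phi(\{|w|=r\})$. For $r$ close to $1$, the new contour encloses $\Lambda_j$, and the integral in~\eqref{eq:tau} at most doubles.

Now fix $r<r'<1$, and write $f$ as an iterated Cauchy integral over the level curves with parameter $r'$. The Riemann sums converge uniformly on the product of the closed regions bounded by the curves with parameter $r$. Each sum is a linear combination of products $\prod_j(\zeta_j-z_j)^{-1}$, with every $\zeta_j$ outside the corresponding region. These regions have connected complements, so Runge's theorem approximates each factor uniformly by polynomials. Hence $f$ is a uniform limit of polynomials on the product. If $|f|\le1$, a rescaling by factors tending to $1$ makes the polynomials bounded by $1$ there as well.

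\end{document}
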